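\documentclass[11pt]{amsart}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{obs}[thm]{Observation}
\theoremstyle{definition}
\newtheorem{exa}[thm]{Example}
\numberwithin{equation}{section}

\newcommand{\ind}[1]{\mathbf{1}[#1]}
\newcommand{\except}{\text{ except }}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\F}{\mathcal{F}}

\title[Faster Open World Reasoning]{Faster Open World Reasoning with\\ Bounded Clauses and Many Exceptions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Knowledge representation, planning with incomplete information, entailment, matrix multiplication}

\begin{document}

\begin{abstract}
A $\psi$-form is a universally quantified negative clause with a list of exceptions. For clauses of bounded size that meet a ``fixed length'' restriction, Babaian and Schmolze decide whether $n$ $\psi$-forms entail another in time $O(nE^{V(t+1)+1})$. Here $E$ bounds the number of exceptions, $V$ bounds the number of variables, and $t$ can be exponential in the clause length. The disjunctive chase gives $O(nE^V)$. We improve on both bounds with deterministic algorithms that keep the bound on clause size and drop the fixed length restriction. For queries with $V\ge2$ variables the time is $(E^V+nE^{V-\rho_V})E^{o(1)}$, where $\rho_V>0.38$ tends to $1$. For all $\nu$ and $\eps>0$ it is $O(E^{V+\eps}+nE^{V-\nu})$, provided $V$ is large enough in terms of $\nu$ and $\eps$. For every $V$ it is $O(nE^{\lceil 2V/3\rceil+\eps})$ once $n$ exceeds a large enough power of $E$. The algorithms list all minimal counterexamples, and for that task the term $E^V$ is unavoidable. For the decision problem with $V\ge2$, and polynomial dependence on $n$, its exponent can be lowered if and only if that of $V$-Orthogonal Vectors can.
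\end{abstract}

\maketitle

\section{Introduction}

An agent that plans in an open world cannot list the objects it may meet, so much of its negative knowledge has to be stated with quantifiers. Consider a laboratory robot that has been told that \emph{the first freezer holds nothing toxic, with the possible exception of samples $A$ and $B$}. Before it cuts the power, it must establish that \emph{no toxic sample in storage is leaking}. Both statements range over samples the robot has never heard of. Their clauses are short, but the lists of exceptions grow as the robot works: each unidentified sample it puts into the first freezer adds one.

Babaian and Schmolze \cite{BS} call such statements \emph{$\psi$-forms} and build the planning representation PSIPLAN on them. Their central result is a sound, complete and polynomial procedure for deciding whether a set of $n$ $\psi$-forms entails a further one, the \emph{query}. It assumes that clauses have bounded size and are \emph{fixed length}, which means that no two literals of a clause unify after their variables are renamed apart. With at most $E$ exceptions, $V$ variables and $C$ literals per $\psi$-form, it takes time
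\[
O\bigl(nE^{V(t+1)+1}\bigr),
\]
where $t=O(e^{C/e})$ bounds the number of ways in which one clause subsumes another. If no predicate is repeated within a clause, their bound is $O(nE^{V+1})$.

We keep the assumption that clauses have bounded size, and we do not assume fixed length. From now on $V$ counts the variables of the query alone. Our results are the following.
\begin{itemize}
\item For every $V\ge2$, entailment can be decided in time $(E^V+nE^{V-\rho_V})E^{o(1)}$, where $\rho_2>0.38$, $\rho_3>0.58$, $\rho_4>0.69$ and $\rho_V\to1$.
\item For all $\nu$ and $\eps>0$, and all $V\ge V_0(\nu,\eps)$, it can be decided in time $O(E^{V+\eps}+nE^{V-\nu})$. For such queries, as many as $E^\nu$ $\psi$-forms add only $\eps$ to the exponent.
\item For all $V$ and $\eps>0$, it can be decided in time $O(E^c+nE^{\lceil2V/3\rceil+\eps})$ with $c=c(V,\eps)$.
\item These algorithms list all minimal counterexamples, of which there can be $E^V$. Deciding entailment in time $n^{O(1)}E^{V-\eps}$ for some $\eps>0$ is equivalent, for each $V\ge2$, to the same kind of speedup for $V$-Orthogonal Vectors.
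\item With suitably enlarged $n$ and $E$, the upper bounds also apply to states of knowledge that contain atoms, after any sequence of PSIPLAN actions.
\end{itemize}
The three upper bounds make up our main result, Theorem~\ref{th:main}. They are asymptotic. The algorithms use fast matrix multiplication, and $V_0$ and $c$ are large.

\subsection{Prior Approaches}

Read contrapositively, a $\psi$-form says that if certain atoms are all true, then one of several systems of equations holds. In database theory this is a disjunctive equality-generating dependency, and the standard procedure for such dependencies is the disjunctive chase \cite{FKMP}. In our setting the chase is a search tree with $O(E^V)$ nodes, each of which is compared with all $n$ $\psi$-forms. This already gives time $O(nE^V)$. We include the short proof, but regard it as the known bound to be beaten.

General first-order model checking is a second option. The algorithm of Gao, Impagliazzo, Kolokolova and Williams \cite{GIKW}, applied to the rules of Section~\ref{sec:rules}, takes time $(nE)^{V-o(1)}$. For $V\ge2$, our first bound improves on both options by a polynomial factor as soon as $n$ is a positive power of $E$.

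Matrix multiplication is known to remove the factor $n$ in an important special case. Eisenbrand and Grandoni \cite{EG} find a dominating set of size $k$ in an $N$-vertex graph in time $N^{k+o(1)}$ for large $k$. Their candidates form a grid, with one common set of values in each coordinate. The candidates of the chase need not, and this is the main difficulty that we address.

\subsection{A brief look at the method}

\begin{exa}
Suppose that the robot's knowledge includes
\begin{align*}
&[\neg\mathit{Stored}(x,y)\except\{\{y=F_1\},\{y=F_2\}\}],\\
&[\neg\mathit{Stored}(x,F_1)\lor\neg\mathit{Toxic}(x)\except\{\{x=A\},\{x=B\}\}],\\
&[\neg\mathit{Stored}(x,F_2)\lor\neg\mathit{Toxic}(x)\except\{\{x=G\},\{x=H\}\}],
\end{align*}
and that the query is $[\neg\mathit{Stored}(x,y)\lor\neg\mathit{Toxic}(x)\lor\neg\mathit{Leaking}(x)]$. In a counterexample, $y$ must be $F_1$ or $F_2$, and this choice determines the list from which $x$ is taken. The four candidates $(F_1,A)$, $(F_1,B)$, $(F_2,G)$, $(F_2,H)$ remain to be checked against the rest of the robot's knowledge. They do not form a grid. Their \emph{positions} in the lists of exceptions do form one, namely $\{1,2\}^2$.
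\end{exa}

In general a variable can take up to about $nE$ values, while it has only $O(E)$ positions. For our second bound we multiply matrices indexed by positions. Decoding a position requires knowing which list is in use. We sum over a set of possible lists, with weights that vanish for all but the correct one. This moves the uncertainty into the inner dimension of the product, where a limited amount of it costs nothing. We can afford it for only a small fraction of the variables. A pigeonhole argument then finds a range of levels of the search tree in which the other variables are covered by a few grids.

Section~\ref{sec:lang} translates $\psi$-forms into rules about partial assignments. Section~\ref{sec:calc} contains the algorithms and the lower bounds. Section~\ref{sec:sok} treats atoms and actions, Section~\ref{sec:related} discusses related work, and Section~\ref{sec:concl} concludes.

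\section{The language of $\psi$-forms and rules}\label{sec:lang}

\subsection{Definitions and notation}

We use the language and semantics of \cite{BS}. There are infinitely many constants, naming distinct objects, and no other function symbols. A \textbf{world} gives a truth value to each ground atom. Clauses are sets of literals. A \textbf{$\psi$-form} is an expression
\[
\psi=[M\except\{\sigma_1,\dots,\sigma_k\}],
\]
whose \textbf{main clause} $M$ consists of negative literals, and in which each $\sigma_j$ binds some variables of $M$ to constants or to variables of $M$. It stands for the set $\phi(\psi)$ of ground instances of $M$ that are not ground instances of any $M\sigma_j$. For a set $\Psi$ of $\psi$-forms, $\phi(\Psi)$ is the union of these sets.

A ground negative clause $c$ is entailed by $\Psi$ exactly when it includes a member of $\phi(\Psi)$. Indeed, if it includes none, then the world whose true atoms are those of $c$ satisfies $\Psi$ and falsifies $c$. We write $\Psi\models\psi$ if $\Psi$ entails every member of $\phi(\psi)$.

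A \textbf{pattern} $(\pi,p)$ for the query $\psi$ consists of a partition $\pi$ of its variables and an injective partial map $p$ from the classes of $\pi$ to constants. Its \textbf{generic instance} is obtained from the main clause by giving each class its value under $p$, and giving the remaining classes distinct new constants. The pattern is a \textbf{counterexample} if this clause lies in $\phi(\psi)$ and is not entailed by $\Psi$. It is \textbf{minimal} if no proper restriction of $p$ gives a counterexample with the same $\pi$. Every ground substitution is a pattern, so $\Psi\models\psi$ if and only if there is no minimal counterexample.

Throughout, $\Psi$ has $n\ge1$ members, the query has $V\ge1$ variables, and $E\ge2$ bounds the number of exceptions of every $\psi$-form, including the query. Main clauses have a bounded number of symbols. Implied constants depend on this bound and on fixed parameters such as $\nu$ and $\eps$. The notation $\Ot$ hides powers of $\log E$, and $\ind{\cdot}$ is the indicator of a statement.

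We use a RAM with words of $O(\log(nE))$ bits, on which constants are given by their numbers. Tables indexed by tuples of bounded length are directly addressed and lazily initialized, so a lookup takes constant time. Using balanced trees instead would add a factor $\log(nE)$.

We need three known bounds on the time $\mathrm{MM}(a,b,c)$ for multiplying an $a\times b$ matrix by a $b\times c$ matrix, with integer entries of $O(1)$ words.
\begin{itemize}
\item[(M1)] $\mathrm{MM}(N,N^{1/6},N)\le N^2(\log N)^{O(1)}$ (Coppersmith \cite{Cop}).
\item[(M2)] For each $\eta>0$ there is an integer $\kappa\ge1$ with $\mathrm{MM}(N,N^\kappa,N)=O(N^{\kappa+1+\eta})$ (Lotti and Romani \cite{LR}; see also \cite[Corollary 1.2]{Uzn}).
\item[(M3)] If $a,b>0$ and $0\le c\le ab/(a+b)$, then $\mathrm{MM}(N^a,N^c,N^b)=N^{a+b+o(1)}$ (Uzna\'nski \cite[Theorem 1.1]{Uzn} and Amanov, van den Berg and Zuiddam \cite{ABZ}, extending \cite{OAI}).
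\end{itemize}
For these bounds on the word RAM see \cite[Theorems 2.1 and 2.2]{BG}. The recent result (M3) is used only in Section~\ref{sec:few}.

\subsection{$\psi$-forms as Rules}\label{sec:rules}

An \textbf{assignment} is a partial map from the variables $1,\dots,V$ to constants, viewed as a set of bindings $l\mapsto a$. A \textbf{rule} $r$ consists of an assignment $g_r$, its \textbf{guard}, and a list of assignments, its \textbf{exceptions}. An assignment $p$ \textbf{violates} $r$ if it includes the guard and includes none of the exceptions. We then put $v_r(p)=1$, and otherwise $v_r(p)=0$. An assignment that violates none of the given rules is \textbf{safe}.

\begin{lem}\label{lm:translate}
For each partition $\pi$ of the variables of the query, one can compute in time $O(nE)$ a set of $O(n)$ rules with $O(E)$ exceptions each, and a set $\F$ of $O(E)$ assignments, with the following property. A pattern $(\pi,p)$ is a counterexample if and only if $p$ is safe and includes no member of $\F$.
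\end{lem}

\begin{proof}
Let $M$ be the main clause of the query, and let $\theta$ range over ground substitutions for its variables. A \emph{condition} is a conjunction of equations between these variables and constants of the input.

Let $Q$ and $Q'$ be clauses of bounded size over these variables and constants. The inclusion $Q'\theta\subseteq Q\theta$ says that every literal on the left equals some literal on the right. It is therefore equivalent to a disjunction of $O(1)$ conditions on $\theta$, and so is $Q'\theta=Q\theta$. Now let $K$ be a clause of bounded size with variables of its own. Every ground instance of $K$ included in $Q\theta$ has the form $K\tau\theta$, where $\tau$ is one of the $O(1)$ maps from the variables of $K$ to the arguments occurring in $Q$. Hence the statement that $Q\theta$ is a ground instance of $K$ is also a disjunction of $O(1)$ conditions.

Applied to the exceptions of the query, this gives a set $\F$ of $O(E)$ conditions whose disjunction says $M\theta\notin\phi(\psi)$. Next take a member $[K\except\Sigma]$ of $\Psi$ and a map $\tau$ from the variables of $K$ to the arguments of $M$. For each condition in the disjunction for $K\tau\theta\subseteq M\theta$, make a rule with that condition as its guard. Its exceptions are the $O(E)$ conditions whose disjunction says that $K\tau\theta$ is a ground instance of $K\sigma$ for some $\sigma\in\Sigma$. Then $\theta$ violates one of the rules exactly when $M\theta$ includes a member of $\phi(\Psi)$.

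Finally, number the classes of $\pi$, and let $\theta$ produce the generic instance of $(\pi,p)$. The truth of an equation between two variables, or between two constants, does not depend on $p$. An equation $x=A$ holds exactly when $p$ binds the class of $x$ to $A$. So each condition is either false for all $p$ or equivalent to $e\subseteq p$ for an assignment $e$. Discard the false conditions and the rules they guard, and replace the other conditions by their assignments.
\end{proof}

Being injective and including no member of $\F$ are both inherited by subsets. The minimal counterexamples with partition $\pi$ are therefore the inclusion-minimal safe assignments that have these two properties. If $\pi$ has fewer than $V$ classes, the unused variables occur in no rule, and no minimal safe assignment binds them.

\section{Calculus of rules}\label{sec:calc}

In this section we solve the \textbf{listing problem}: given $n$ rules with at most $E$ exceptions each, list the minimal safe assignments. It suffices to produce a list of safe assignments that contains all the minimal ones, since the others can be removed by looking up their subsets.

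We enter the exceptions in a table in time $O(nE)$, after which $v_r(p)$ can be computed in constant time. Rules with an empty exception are never violated and are discarded. An exception is \textbf{short} if it has one binding and \textbf{long} if it has more. Let $S_{r,l}$ be the set of constants to which exceptions of $r$ bind $l$, and let $A_{r,l}\subseteq S_{r,l}$ be the part that comes from short exceptions. Both sets have size at most $E$. Deleting the long exceptions of $r$ turns $v_r$ into
\begin{equation}\label{eq:u}
u_r(p)=\ind{g_r\subseteq p}\prod_{l=1}^V\bigl(1-\ind{p(l)\in A_{r,l}}\bigr).
\end{equation}
Here and below, a statement $p(l)\in A$ is false when $p(l)$ is undefined.

\subsection{Search Trees}

A \textbf{search tree} has an assignment at each node. Its root is empty unless we say otherwise. Safe nodes are leaves. For an unsafe node $p$ we choose a violated rule $r(p)$. The children of $p$ are then all $p\cup\{l\mapsto a\}$ such that $l$ is unbound in $p$ and $a\in S_{r(p),l}$. Different nodes may carry the same assignment.

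\begin{lem}\label{lm:tree}
Consider any search tree with root $q$.
\begin{enumerate}
\item Every minimal safe assignment $x\supseteq q$ occurs at a node.
\item There are $O(E^{V-|q|})$ nodes, and such a tree can be built in time $O(nE^{V-|q|})$.
\item If $q$ is empty, a given assignment with $j$ bindings is included in $O(E^{V-j})$ nodes.
\end{enumerate}
\end{lem}

\begin{proof}
Let $p\subseteq x$ be an unsafe node. As $x$ is safe and includes the guard of $r(p)$, it includes an exception of $r(p)$. This exception is not included in $p$, so one of its bindings leads to a child of $p$ included in $x$. Continuing in this way we reach a safe node included in $x$, which equals $x$ by minimality.

There are $O(1)$ sequences in which variables can be bound. For a fixed sequence, each step has at most $E$ outcomes, and at most one if its value is prescribed. This gives both counts. Testing all rules at a node takes time $O(n)$.
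\end{proof}

Lemma~\ref{lm:tree} is the chase bound $O(nE^V)$. The nodes on level $d$ that bind the same variables in the same order can be written as $d$-tuples. Such a set of tuples is \textbf{$E$-branching}: every prefix extends in at most $E$ ways to a prefix that is one entry longer.

The next lemma extends an algorithm for a limited number of rules to any number.

\begin{lem}\label{lm:blocks}
Suppose that the listing problem for at most $\Delta$ rules with empty guards can be solved in time $\lambda\ge E^V$. Then for $n$ arbitrary rules it can be solved in time
\[
O\bigl(nE+(1+n/\Delta)\lambda+\min\{\Delta E^V,\,nE^{V-1}\}\bigr).
\]
\end{lem}

\begin{proof}
Divide the rules with each guard into blocks of size $\Delta$ and fewer than $\Delta$ leftover rules. The leftover rules with the empty guard are made one more block. For each of the at most $1+n/\Delta$ blocks, erase the guard and list the minimal safe assignments. With empty guards, an extension of a safe assignment is safe. Hence $p$ violates some rule of the original block exactly when it includes the guard and none of the listed assignments. This is a constant time test.

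Now build a search tree. At a node $p$, test every block, and every leftover rule whose guard is included in $p$. A node tests at most $2^V\Delta$ leftover rules. A leftover rule has a nonempty guard, so it is tested at $O(E^{V-1})$ nodes by Lemma~\ref{lm:tree}(3). These two counts give the minimum in the bound. If a block is violated and $p$ is not total, scan that block to find $r(p)$. The scans take time $O(\min\{\Delta,n\}E^{V-1})$ in all.
\end{proof}

\subsection{Few Rules}\label{sec:few}

For $V\ge2$ let
\[
\rho_V=\tfrac12\Bigl(V+1-\sqrt{(V-1)^2+4}\Bigr),
\]
the solution in $(0,1)$ of $\rho=(V-1-\rho)/(V-\rho)$. With $E^{\rho_V}$ rules, only the last level of the tree is expensive.

\begin{thm}\label{th:few}
For $V\ge2$, the listing problem can be solved in time $(E^V+nE^{V-\rho_V})E^{o(1)}$.
\end{thm}

\begin{proof}
Write $\rho=\rho_V$. By Lemma~\ref{lm:blocks} it suffices to handle at most $\Delta=\lceil E^\rho\rceil$ rules with empty guards in time $E^{V+o(1)}$. Process levels $0,\dots,V-1$ directly in time $O(\Delta E^{V-1})$, and generate level $V$. We must compute $\sum_rv_r(x)$ at each node $x$ of that level.

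We first compute $\sum_ru_r(x)$. If $x=p\cup\{l\mapsto a\}$ is a child of $p$, then
\[
\sum_ru_r(x)=\sum_ru_r(p)\,\ind{a\notin A_{r,l}}.
\]
Group the unsafe nodes $p$ of level $V-1$ by the rule $r(p)$ and the unbound variable $l$. Divide these $O(\Delta)$ groups into $O(E^\rho)$ batches of at most $\lceil E^{V-1-\rho}\rceil$ nodes. Within a batch, $a$ ranges over the same set $S_{r(p),l}$ for every $p$. The sums for the batch are thus one matrix product, which takes time $O(\mathrm{MM}(E^{V-1-\rho},E^\rho,E))=E^{V-\rho+o(1)}$ by (M3).

If $u_r(x)\ne v_r(x)$, then $x$ includes a long exception of $r$. Index the rules by their long exceptions. For each $x$, look up its subsets and correct the sum once for each rule found. There are at most $\Delta E$ long exceptions, each included in $O(E^{V-2})$ nodes by Lemma~\ref{lm:tree}(3). The corrections therefore take time $O(E^V)$.
\end{proof}

With the classical bound (M1) in place of (M3), the same proof works for $\rho=1/7$.

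\subsection{Boxes}

A \textbf{box} is a function on assignments of the form
\[
B(p)=\prod_{l\in U}\ind{p(l)\in B_l},\qquad |B_l|\le E.
\]
The set $U$ of variables is its \textbf{support}. We store the sides $B_l$ as lists and in tables, so a box can be evaluated in constant time. A product of two boxes is a box. By \eqref{eq:u}, each $u_r$ is a signed sum of at most $2^V$ boxes. We now expand $v_r$ in terms of such functions.

To \emph{normalize} a rule, delete the exceptions that contradict its guard, and remove the bindings of the guard from the others. If an exception becomes empty, discard the rule, which is never violated. Normalizing does not change $v_r$.

Let $r$ be normalized, with long exceptions $e_1,\dots,e_k$. Its \textbf{$j$-th derived rule} $r^{(j)}$ has guard $g_r\cup e_j$. The exceptions of $r^{(j)}$ are $e_1,\dots,e_{j-1}$ and the short exceptions of $r$. For any rule $r$, let $G_0(r)$ consist of $r$ normalized, and let $G_{s+1}(r)$ be the list of normalized derived rules of the members of $G_s(r)$.

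\begin{lem}\label{lm:expand}
The list $G_s(r)$ has at most $E^s$ members, each with at least $2s$ bindings in its guard, and it can be computed in time $O(E^{s+1})$. For every $h\ge0$,
\begin{equation}\label{eq:expand}
v_r=\sum_{s<h}(-1)^s\sum_{r'\in G_s(r)}u_{r'}\;+\;(-1)^h\sum_{r'\in G_h(r)}v_{r'}.
\end{equation}
\end{lem}

\begin{proof}
A normalized rule has at most $E$ derived rules. Each adds at least two bindings to the guard and is written down in time $O(E)$. We claim that $v_r=u_r-\sum_jv_{r^{(j)}}$. If $u_r(p)=0$, all terms vanish at $p$. If $u_r(p)=1$ and $p$ includes no long exception, then $v_r(p)=1$ and the sum vanishes. Otherwise $v_r(p)=0$, and $p$ violates $r^{(j)}$ for exactly one $j$, the least with $e_j\subseteq p$. Induction on $h$ gives \eqref{eq:expand}.
\end{proof}

Each round of the expansion multiplies the number of terms by at most $E$ and fixes at least two more variables. Both of the remaining algorithms rely on this imbalance.

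\subsection{Polynomially Many Rules}\label{sec:poly}

Fix integers $\nu,J\ge1$, and put
\[
h=2\nu,\qquad \mu=6\nu,\qquad k_j=\mu(24\mu)^j\quad(0\le j\le J).
\]
In this subsection we assume that $n\le E^\nu$ and $V\ge k_J+\mu$. We may also assume that $E\ge2^{V+2}$, since otherwise the input has bounded size.

Call an assignment \textbf{regular} if it includes the guard of no member of any $G_h(r)$. There are at most $nE^h$ such guards, each with at least $2h$ bindings. By Lemma~\ref{lm:tree}, search trees rooted at these guards find all minimal safe assignments that are not regular, in time
\[
O(nE^h\cdot nE^{V-2h})=O(E^V).
\]
Subsets of regular assignments are regular. So we may delete all other nodes from the main search tree, and it will still contain every regular minimal safe assignment.

Let $\tilde v_r$ be the right side of \eqref{eq:expand} without its last sum. Then $\tilde v_r=v_r$ on regular assignments. All the functions $\tilde v_r$ together are written with at most $2^{V+1}nE^{h-1}\le E^{3\nu}/2$ boxes. Call a function \textbf{small} if it is given as a linear combination of at most $E^\mu$ boxes, with integer coefficients bounded by a polynomial in $E$. A polynomial of degree at most two in the $\tilde v_r$, with such coefficients, is small. Its boxes can be written down in time $O(E^{\mu+1})$.

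We build the tree one level at a time, and choose the rules $r(p)$ so as to maintain the following property.
\begin{quote}
\textbf{Isolation.} There is a family $\mathcal T$ of $O(\log^2E)$ sets of rules. For each unsafe node $p$ on a finished level we know a set $T(p)\in\mathcal T$ in which $r(p)$ is the only rule that $p$ violates.
\end{quote}

Suppose that levels $0,\dots,d-1$ are finished, so that the nodes of level $d$ are known. Sort these nodes by the sequence of variables they bind and by the sets $T_1,\dots,T_d$ attached to their ancestors on levels $0,\dots,d-1$. This gives $\Ot(1)$ classes.

Fix a class $X$, and rename the variables so that step $l$ binds variable $l$. Then $X$ is an $E$-branching set of $d$-tuples. We write $x_{<l}$ for the prefix $(x_1,\dots,x_{l-1})$, viewed as an assignment. For all $x\in X$ and $l\le d$, the rule $r_l(x)=r(x_{<l})$ lies in $T_l$ and satisfies
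\begin{equation}\label{eq:select}
x_l\in S_{r_l(x),l},\qquad \tilde v_r(x_{<l})=\ind{r=r_l(x)}\quad\text{for all }r\in T_l.
\end{equation}

The next lemma evaluates a small function on a part of $X$. The values of the variables in $Z$ may depend on the earlier ones, and need not lie in a common set of size $E$.

\begin{lem}\label{lm:super}
Let $k\le d$ be even, let $q$ be a prefix of length $d-k$, and let $W=\{d-k+1,\dots,d\}$. Let $Z\subseteq W$ satisfy $12\mu(|Z|+1)\le k$. For each $l\in W\setminus Z$ let $D_l$ be a set of at most $E$ constants. Then a small function $f$ can be evaluated, in total time $\Ot(E^k)$, at all $x\in X$ that extend $q$ and have $x_l\in D_l$ for every $l\in W\setminus Z$.
\end{lem}

\begin{proof}
Arrange each $D_l$ and each $S_{r,l}$ as a list, padded arbitrarily to length $E$. Let $i\in\{1,\dots,E\}^W$ be a vector of positions, and let $\beta\in\prod_{l\in Z}T_l$ be a vector of rules. Define the tuple $y=y(\beta,i)$ to extend $q$ by
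\[
y_l=\begin{cases}D_l[i_l],& l\in W\setminus Z,\\ S_{\beta_l,l}[i_l],& l\in Z.\end{cases}
\]
Put
\[
\Phi(i)=\sum_\beta f\bigl(y(\beta,i)\bigr)\prod_{l\in Z}\tilde v_{\beta_l}\bigl(y(\beta,i)_{<l}\bigr).
\]

Let $x$ be as in the statement. Let $i_l$ be a position of $x_l$ in $D_l$ if $l\notin Z$, and in $S_{r_l(x),l}$ if $l\in Z$. We claim that $\Phi(i)=f(x)$. If $\beta_l=r_l(x)$ for all $l\in Z$, then $y=x$, and the term is $f(x)$ by \eqref{eq:select}. For any other $\beta$, take the least $l\in Z$ with $\beta_l\ne r_l(x)$. Then $y_{<l}=x_{<l}$, so the factor for $l$ is zero by \eqref{eq:select}. This proves the claim. The values of the later factors play no part, so it does not matter whether $y$ is regular.

It remains to compute all values of $\Phi$. Expand $f$ and each $\tilde v_{\beta_l}$ into boxes. A term of the expansion is specified by a box of $f$ and, for each $l\in Z$, a rule $\beta_l$ together with a box of $\tilde v_{\beta_l}$. The number of terms is
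\[
R\le E^{\mu(|Z|+1)}\le E^{k/12}.
\]
Within a term $\beta$ is fixed, so $y_l$ depends only on $i_l$. The term is therefore a constant times a product of functions of the individual positions $i_l$. Split $W$ into halves. Then $\Phi$ is the product of an $E^{k/2}\times R$ matrix and an $R\times E^{k/2}$ matrix, whose entries take constant time each. By (M1) the product takes time $\Ot(E^k)$. At most $E^k$ members of $X$ extend $q$, so their values can be read off within the same time.
\end{proof}

We obtain the sets $D_l$ from the boxes of $f$ itself. If many of the boxes that agree with a prefix still agree with a longer prefix, then a small selection of boxes covers the entries in between.

\begin{lem}\label{lm:eval}
A small function $f$ can be evaluated at all nodes of level $d$ in time $\Ot(E^{V+\mu/J})$.
\end{lem}

\begin{proof}
If $d<k_J$, direct evaluation takes time $O(E^{d+\mu})=O(E^V)$. So let $d\ge k_J$. It suffices to treat one class $X$, and to assume that all boxes of $f$ have the same support $U$. We may assume $U\subseteq\{1,\dots,d\}$, as otherwise $f$ vanishes on $X$.

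If $|U|\le d-\mu$, list the tuples of every box and add up their coefficients in a table. This takes time $O(E^{\mu+|U|})=O(E^d)$, and each value of $f$ is then one lookup. So assume that fewer than $\mu$ of the variables $1,\dots,d$ lie outside $U$.

For a prefix $q$, let $\Lambda(q)$ be the set of boxes $B$ of $f$ such that $q_l\in B_l$ for every $l\in U$ bound by $q$. Compute these sets for all prefixes of length at most $d-\mu$, in time $O(E^d)$. For $x\in X$, let $\Lambda_j(x)$ be the set belonging to the prefix of $x$ of length $d-k_j$. Then
\[
\Lambda_0(x)\subseteq\Lambda_1(x)\subseteq\dots\subseteq\Lambda_J(x),\qquad|\Lambda_J(x)|\le E^\mu.
\]
If $\Lambda_0(x)$ is empty, then $f(x)=0$. Otherwise there is a $j<J$ such that
\begin{equation}\label{eq:dense}
|\Lambda_j(x)|\ge E^{-\mu/J}\,|\Lambda_{j+1}(x)|>0.
\end{equation}

Fix $j<J$, put $k=k_{j+1}$, and fix a prefix $q$ of length $d-k$. Consider the tuples $x$ that extend $q$ and satisfy \eqref{eq:dense}. They give at most $E^{k-k_j}\le E^{k-\mu}$ sets $\Lambda_j(x)$, each containing at least an $E^{-\mu/J}$ fraction of $\Lambda(q)$. Repeatedly select a box that lies in the largest number of the sets not yet met. By averaging, it meets at least an $E^{-\mu/J}$ fraction of them. After $O(E^{\mu/J}\log E)$ selections, each taking time $O(E^k)$, every set has been met.

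For each selected box $B$, apply Lemma~\ref{lm:super} to $f$ and $q$ with
\[
Z=\{d-k_j+1,\dots,d\}\cup(W\setminus U),\qquad D_l=B_l\quad(l\in W\setminus Z).
\]
This is allowed because $|Z|+1\le k_j+\mu\le2k_j$ and $k=24\mu k_j$. If $B\in\Lambda_j(x)$, then $x_l\in D_l$ for all $l\in W\setminus Z$, so this application computes $f(x)$. Thus every tuple under consideration receives its value, in time $\Ot(E^{k+\mu/J})$. There are $J$ choices of $j$, and at most $E^{d-k}$ choices of $q$ for each.
\end{proof}

To finish the level we need isolating sets. We find them by the familiar method of pairwise independent sampling and conditional expectations (compare \cite{VV,AN}). The estimator is a small function, so Lemma~\ref{lm:eval} can compute it.

\begin{lem}\label{lm:isolate}
In time $\Ot(E^{V+\mu/J})$ one can find the safe nodes of level $d$, and choose $T(p)$ and $r(p)$ for the others, using $O(\log^2E)$ new sets.
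\end{lem}

\begin{proof}
Evaluate $c(p)=\sum_rv_r(p)$ by Lemma~\ref{lm:eval}. The safe nodes are those with $c(p)=0$. Number the rules $1,\dots,n$, and take a prime $P$ with $4n\le P\le8n$. For an unsafe node $p$, let $w\ge1$ be the least power of two for which $\xi=c(p)w/P$ is at least $1/4$. Then $\xi<1/2$. There are $O(\log E)$ values of $w$. Fix one, and let $Y$ be the set of nodes with this value for which $T(p)$ has not yet been chosen.

Consider the list of the $P^2$ sets
\[
T=\{r:(ar+b)\bmod P<w\},\qquad 0\le a,b<P,
\]
and put $z_T=\sum_{r\in T}\tilde v_r$. For a uniformly chosen entry of the list, the events $r\in T$ are pairwise independent and have probability $w/P$. For $p\in Y$, the average of $z_T(p)(2-z_T(p))$ is therefore
\[
\xi-c(p)\bigl(c(p)-1\bigr)(w/P)^2\;\ge\;\xi(1-\xi)\;\ge\;3/16.
\]
So the \emph{score} $\sum_{p\in Y}z_T(p)(2-z_T(p))$ has average at least $3|Y|/16$.

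Split the list into two nearly equal parts, keep a part with the larger average score, and repeat until one set $T$ remains. The sum of $z_T(2-z_T)$ over a part is a quadratic polynomial in the $\tilde v_r$, whose coefficients can be computed in time $O(n^4)=O(E^V)$. Each average therefore needs one application of Lemma~\ref{lm:eval}.

An integer $z$ satisfies $z(2-z)\le\ind{z=1}$. Hence the final set has $z_T(p)=1$ for at least $3|Y|/16$ nodes $p\in Y$. Evaluating $z_T$ identifies these nodes, and we put $T(p)=T$ for them. Evaluating $\sum_{r\in T}r\,\tilde v_r$ gives the numbers of their rules $r(p)$. After $O(\log E)$ such rounds $Y$ is empty. In all we use $O(\log^2E)$ sets and $O(\log^3E)$ applications of Lemma~\ref{lm:eval}.
\end{proof}

\begin{thm}\label{th:poly}
Let $\nu,J\ge1$ be integers, and let $V\ge6\nu\bigl((144\nu)^J+1\bigr)$. For $n\le E^\nu$, the listing problem can be solved in time $\Ot(E^{V+6\nu/J})$.
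\end{thm}

\begin{proof}
Find the minimal safe assignments that are not regular as at the start of this subsection. Then build the tree of regular nodes, applying Lemma~\ref{lm:isolate} for $d=0,\dots,V$. Each application uses the isolation property on earlier levels and establishes it on level $d$.
\end{proof}

\subsection{Very Many Rules}

When $n$ is far larger than $E^V$, the cost per rule is what matters. For $V\ge3$ we make this cost smaller than the $E^V$ nodes that the tree may have. We use the division into heavy and light cases of Alon, Yuster and Zwick \cite{AYZ}, together with the fact that a search tree has few short prefixes.

\begin{lem}\label{lm:heavy}
Let $0<\eta\le1$, and let $\kappa$ be as in \textup{(M2)}. Let $X$ be an $E$-branching set of $k$-tuples, and put $H=E^{\lceil2k/3\rceil}$. A signed sum of $w$ boxes can be evaluated on $X$ in time $O(wH^{1+\eta}+H^{\kappa+2})$.
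\end{lem}

\begin{proof}
It suffices to treat a batch of at most $H^\kappa$ boxes with a common support $U\subseteq\{1,\dots,k\}$ in time $O(H^{\kappa+1+\eta})$. Put $b=\lceil2k/3\rceil$. For $x\in X$, let $x'$ be its prefix of length $b$, and let $x''$ consist of its later entries with indices in $U$. Every box factors as $B(x)=B'(x')B''(x'')$. There are at most $H$ prefixes $x'$ and at most $E^k\le H^2$ pairs $(x',x'')$.

Call $x''$ \emph{heavy} if it occurs in more than $E^{k-b}$ pairs. At most $H$ tuples are heavy. The sums for their pairs are entries of the product of an $H\times H^\kappa$ matrix and an $H^\kappa\times H$ matrix, to which (M2) applies.

For the other pairs, take one box at a time and list the at most $E^{k-b}$ tuples on which $B''$ equals $1$. For each of them that is not heavy, visit its pairs and add the contribution of the box. This takes time $O(E^{2(k-b)})=O(H)$ per box.
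\end{proof}

\begin{thm}\label{th:many}
For all $V$ and $\eps>0$ there is a constant $c$ such that the listing problem can be solved in time $O(E^c+nE^{\lceil2V/3\rceil+\eps})$.
\end{thm}

\begin{proof}
We may assume $\eps\le1$. Put $a=\lceil2V/3\rceil$ and $\eta=\eps/V$, take $\kappa$ from (M2), and put $\Delta=E^{(\kappa+3)V}$. We build a search tree one level at a time. Let $X$ be the set of nodes on level $d$ that bind a given sequence of variables. We first show that the sum of $v_r$ over any $w$ rules can be evaluated on $X$ in time $O(wE^{a+\eps}+\Delta)$.

Use \eqref{eq:expand} with $h>V/2$, so that its last sum is empty. Only the lists $G_s(r)$ with $s\le V/2$ have members, and they are computed in time $O(wE^{\lfloor V/2\rfloor+1})=O(wE^a)$.

There are $O(E^V)$ assignments $g$ that are included in a member of $X$. For each of them let $X_g$ be the set of those members, with the entries fixed by $g$ deleted. It is an $E$-branching set of $(d-|g|)$-tuples, and all the sets $X_g$ can be formed in time $O(E^V)$. A term $u_{r'}$ with guard $g$ vanishes at nodes that do not include $g$, and on $X_g$ it is a signed sum of $O(1)$ boxes. For each $g$, apply Lemma~\ref{lm:heavy} to $X_g$ and all terms with guard $g$.

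The summands $H^{\kappa+2}$ contribute $O(\Delta)$ in all. A term from $G_s(r)$ has $|g|\ge2s$, so for this term
\[
H\le E^{\lceil2(V-2s)/3\rceil}\le E^{a-s},\qquad H^{1+\eta}\le E^{a-s+\eps}.
\]
There are at most $wE^s$ such terms, which proves the claimed bound.

Now divide the rules into $\lceil n/\Delta\rceil$ groups of size at most $\Delta$, and evaluate the sum for every group. This takes time $O(nE^{a+\eps}+\Delta)$. A node is safe if all its sums vanish. Otherwise we scan one group with a positive sum to find a violated rule. The scans take time $O(\Delta E^V)$, so $c=(\kappa+4)V$ suffices.
\end{proof}

\subsection{Complexity of entailment}

We can now state the main result.

\begin{thm}[$\psi$-form Entailment]\label{th:main}
Let $\Psi$ be a set of $n$ $\psi$-forms and let $\psi$ be a $\psi$-form with $V$ variables. Assume that all of them have main clauses of bounded size and at most $E$ exceptions. They need not be fixed length. One can deterministically decide whether $\Psi\models\psi$, and list all minimal counterexamples, within each of the following time bounds.
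\begin{enumerate}
\item[(a)] $(E^V+nE^{V-\rho_V})E^{o(1)}$, for every $V\ge2$.
\item[(b)] $O(E^{V+\eps}+nE^{V-\nu})$, for every integer $\nu\ge1$, every $0<\eps\le1$ and every $V\ge V_0(\nu,\eps)$, where $V_0(\nu,\eps)=(2\nu)^{O(\nu/\eps)}$.
\item[(c)] $O(E^c+nE^{\lceil2V/3\rceil+\eps})$, for every $V\ge1$ and $\eps>0$, where $c=c(V,\eps)$.
\end{enumerate}
\end{thm}

\begin{proof}
By Lemma~\ref{lm:translate} and the remark after it, it suffices to solve $O(1)$ listing problems, with $n$ and $E$ enlarged by constant factors. Parts (a) and (c) are then Theorems~\ref{th:few} and~\ref{th:many}.

For (b), apply Theorem~\ref{th:poly} with $2\nu+1$ in place of $\nu$ and with $J=\lfloor6(2\nu+1)/\eps\rfloor+1$. This determines $V_0$, and gives time $O(E^{V+\eps})$ for $n\le E^{2\nu+1}$. For larger $n$, Lemma~\ref{lm:blocks} with $\Delta=E^{\nu+1}$ gives time
\[
O\bigl(nE+nE^{V+\eps-\nu-1}+E^{V+\nu+1}\bigr)=O(nE^{V-\nu}).\qedhere
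\]
\end{proof}

For listing, the term $E^V$ is forced by the size of the output.

\begin{obs}\label{ob:output}
There are instances with $n=V$, with no predicate repeated within a clause, that have $E^V$ minimal counterexamples.
\end{obs}

\begin{proof}
For $l\le V$ take $[\neg P_l(y)\except\{\{y=A_{l,1}\},\dots,\{y=A_{l,E}\}\}]$, with all the constants distinct. The query is $[\neg P_1(x_1)\lor\dots\lor\neg P_V(x_V)]$. An instance of it fails to be entailed exactly when every $x_l$ is one of $A_{l,1},\dots,A_{l,E}$. Replacing any of these values by a new constant gives an entailed clause.
\end{proof}

As listing algorithms, then, (a) is optimal up to a factor $E^{o(1)}$ for $V\le n\le E^{\rho_V}$, and (b) is optimal up to a factor $E^\eps$ for $V\le n\le E^\nu$.

For the decision problem we have an equivalence. An instance of \textbf{$V$-Orthogonal Vectors} consists of $V$ sets of at most $N$ vectors in $\{0,1\}^d$. It asks whether one can choose a vector from each set so that in every coordinate some chosen vector is $0$.

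\begin{thm}\label{th:ov}
For each $V\ge2$ the following are equivalent.
\begin{enumerate}
\item For every bound on the size of main clauses, entailment of queries with $V$ variables can be decided in time $n^{O(1)}E^{V-\eps}$ for some $\eps>0$.
\item $V$-Orthogonal Vectors can be decided in time $d^{O(1)}N^{V-\eps}$ for some $\eps>0$.
\end{enumerate}
\end{thm}

\begin{proof}
$(1\Rightarrow2)$ Let $X_1,\dots,X_V$ be the sets, and give each of their members its own constant. All $\psi$-forms will have the main clause $\neg P(x_1,\dots,x_V)$, and the query has no exceptions. For each $l$ take a $\psi$-form with the exceptions $\{x_l=a\}$ for $a\in X_l$. For each coordinate $j$ take one with the exceptions $\{x_l=a\}$ for all $l$ and all $a\in X_l$ with $a_j=0$. The instances of the query that are not entailed are exactly the orthogonal tuples. Here $n=d+V$ and $E\le VN$.

$(2\Rightarrow1)$ Apply Lemma~\ref{lm:translate}. We must decide whether some safe assignment $x$ is injective and includes no member of $\F$, and we may take $x$ minimal. If $\emptyset\in\F$, the answer is no. Otherwise build a search tree down to level $V-1$. Also build full search trees rooted at every nonempty guard and at every long exception. This takes time $O(n^2E^{V-1})$. It finds $x$ unless $x$ is total and includes no nonempty guard and no long exception.

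In the remaining case $x\in\prod_lD_l$, where $D_l$ consists of those $a\in\bigcup_rS_{r,l}$ for which $\{l\mapsto a\}$ is neither a guard nor a member of $\F$. Choose $N=\Theta(nE)$ with $|D_l|\le N$ for all $l$. Call a tuple of this product \emph{spoiled} if it is not injective, or if it includes a guard, an exception or a member of $\F$ that has at least two bindings. The spoiled tuples can be listed in time $O(N^{V-1})$.

Give each $a\in D_l$ a vector with one coordinate for each rule $r$ with empty guard, equal to $0$ if $a\in A_{r,l}$ and to $1$ otherwise. An unspoiled tuple is a counterexample exactly when its vectors are orthogonal. Divide each $D_l$ into $O(N/b)$ pieces of size at most $b=\lceil N^{1/(2V)}\rceil$. This divides the product into $O((N/b)^V)$ cells. Search the cells that contain a spoiled tuple exhaustively, in total time $O(nN^{V-1}b^V)=O(nN^{V-1/2})$. Apply the algorithm of (2) to the other cells, in total time $n^{O(1)}N^Vb^{-\eps}$. Since $N=\Theta(nE)$, this proves (1).
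\end{proof}

\section{States of Knowledge and Actions}\label{sec:sok}

A PSIPLAN \textbf{state of knowledge} consists of ground atoms and $\psi$-forms. An action makes finitely many ground literals true, its \textbf{effects}, and leaves all other atoms unchanged. Effects are unconditional. In \cite{BS} the state is first saturated under resolution and is then updated after each action. Both steps can be absorbed into the translation to rules.

\begin{thm}\label{th:sok}
Let $s$ consist of $m$ atoms and a set $\Psi$ of $n$ $\psi$-forms with at most $C$ literals each, where $\Psi$ and the query $\psi$ are as in Theorem~\ref{th:main}. Consider a sequence of ground actions with $L$ effects in total. One can decide whether $\psi$ holds in every world obtained from a model of $s$ by applying these effects in order. The time bounds are those of Theorem~\ref{th:main}, with $n(m+1)^C$ in place of $n$ and $E+L$ in place of $E$.
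\end{thm}

\begin{proof}
Let $\mathcal A$ be the set of atoms in $s$, and let $\mathcal H$ be the set of atoms occurring in effects. Let $\mathcal H^-\subseteq\mathcal H$ consist of those whose last effect is negative. For a ground negative clause $c$, let $\mathrm{at}(c)$ be its set of atoms. Then $c$ fails in some resulting world exactly when $\mathrm{at}(c)$ avoids $\mathcal H^-$ and some model of $s$ makes all of $\mathrm{at}(c)\setminus\mathcal H$ true. Because $\Psi$ is negative, such a model exists exactly when no member of $\phi(\Psi)$ has all its atoms in
\[
\mathcal A\cup\bigl(\mathrm{at}(c)\setminus\mathcal H\bigr).
\]

We adjust the proof of Lemma~\ref{lm:translate} for $c=M\theta$. Add to $\F$ the $O(L)$ conditions saying that an atom of $M\theta$ lies in $\mathcal H^-$. For each main clause $K$ in $\Psi$, either pair each of its literals with an atom of $\mathcal A$ or leave it \emph{open}. There are at most $(m+1)^C$ choices. Keep a choice if a single substitution sends the atom of every paired literal to its partner. Extend this substitution to a map $\tau$ in all $O(1)$ ways that send the other variables to arguments of $M$.

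The guards now say that the open literals of $K\tau\theta$ lie in $M\theta$. The exceptions are the earlier ones, together with the $O(L)$ conditions saying that an open literal has its atom in $\mathcal H$. Some rule is violated exactly when a member of $\phi(\Psi)$ has all its atoms in the displayed set. We obtain $O(n(m+1)^C)$ rules with $O(E+L)$ exceptions each, and proceed as before.
\end{proof}

Applying the theorem to the initial segments of a plan checks its quantified preconditions as well as its quantified goals.

\section{Related Work}\label{sec:related}

\subsection{Representations for open world reasoning}

PSIPLAN was proposed in \cite{BS} as an alternative to the local closed world formulas of Etzioni, Golden and Weld \cite{EGW}, for which inference is tractable but incomplete. We have changed nothing in its language or semantics. Liu and Lakemeyer \cite{LL} show how to progress more general first-order knowledge bases through actions with local effects, and Cla\ss en and Liu \cite{CL} study the size and decidability of such progressions. The treatment of effects in Theorem~\ref{th:sok} is the usual one of forgetting the affected atoms. What is new there is the time bound.

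Entailment between $\psi$-forms is closely related to containment of conjunctive queries with inequalities. Our case distinction on partitions follows the approach of Klug \cite{Klug} to that problem. For queries of unbounded size, containment is $\Pi_2^p$-complete \cite{KMT}. Our results concern short clauses with many exceptions.

\subsection{Complexity}

Fischer, K\"unnemann and Redzic \cite{FKR} extend the approach of \cite{EG} to sparse graphs and measure the time by the numbers of vertices and edges. Our bounds depend on the length of a single list of exceptions, and they allow guards and exceptions that bind several variables. Theorem~\ref{th:ov} is a version, with $n$ and $E$ kept apart, of the completeness of Orthogonal Vectors for first-order properties \cite{GIKW}. That work also disposes of the sparse relations among the existential variables separately.

Isolating a witness and reading off its number from a weighted sum are standard in the computation of witnesses for matrix products \cite{AN}. In Lemma~\ref{lm:super} the isolating sets have a second use, as selectors inside the product. The closest idea known to us is in the triangle listing algorithm of Bringmann and Gorbachev \cite{BG}. They hash a sparse set of candidates into a smaller grid and place the information needed for decoding in an additional dimension. To our knowledge, the evaluation of an adaptive search tree in Lemmas~\ref{lm:super} and~\ref{lm:eval} is new.

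The hardness of Orthogonal Vectors has traditionally been derived from the Strong Exponential Time Hypothesis, which has recently been reported refuted; see \cite[Section 1.3]{BG}. Neither Observation~\ref{ob:output} nor Theorem~\ref{th:ov} assumes a hardness hypothesis.

\section{Conclusions}\label{sec:concl}

For arbitrary $\psi$-forms with main clauses of bounded size, entailment does not require comparing every candidate counterexample with every $\psi$-form. The cost per $\psi$-form was $E^{V(t+1)+1}$ in \cite{BS} and is $E^V$ for the chase. For large enough knowledge bases it falls to $E^{\lceil2V/3\rceil+\eps}$. The total time is $E^{V+o(1)}$ for $V\ge2$ and $n\le E^{\rho_V}$. It is $O(E^{V+\eps})$ for $n\le E^\nu$ when $V$ is large enough. The exponent $V$ cannot be lowered for listing minimal counterexamples.

Three questions remain open. We do not know whether $\eps$ in Theorem~\ref{th:main}(b) can be replaced by $o(1)$ for a fixed $V$, whether $V_0$ can be made polynomial in $\nu$ and $1/\eps$, or whether the exponent $\lceil2V/3\rceil$ in Theorem~\ref{th:main}(c) is close to the best possible.

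\end{document}
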